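# Capped Goldstein Line Search and the Optimal Order of Efficiency in Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In smooth optimization, a line search that is efficient in the sense of Warth and Werner gains a fixed multiple of the squared gradient norm, however the gradient direction is scaled. We ask how much of this property survives along the proximal gradient direction. For a single step, efficiency is possible exactly if the regularizer has a Lipschitz gradient. For the $\ell_1$-norm it can be recovered over blocks of steps, but the square must be replaced by a cube. We construct a capped Goldstein search that attains the cubic gain for arbitrary proximal parameters, and we prove that no rule staying in the initial level set attains a smaller exponent. Under quadratic growth the method converges like $O(k^{-2})$ without a lower safeguard on the proximal parameter. This rate is optimal among all steps accepted by Armijo, Goldstein or semi-monotone Goldstein tests, already in fixed dimension and for condition number three.

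## 1 Introduction

A line search relieves the user from scaling the search direction. Warth and Werner [15] made this precise by calling a step size rule *efficient* if its gain is at least a fixed multiple of the squared slope in that direction. For smooth functions, the Goldstein rule [4] and its refinement by Neumaier and Kimiaei [8] are efficient. A gradient direction that is a thousand times too short then costs no additional iterations.

We study this property for the problem

$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+\mu c(x).\tag{1}$$

Here $\mu>0$, the functions $f,c:\mathbb R^n\to\mathbb R$ are convex, $\nabla f$ is $L$-Lipschitz, and $F^*=\inf F$ is finite. Our main case is $c=\|\cdot\|_1$, which includes *basis pursuit denoising*

$$F(x)=\tfrac12\|Ax-b\|^2+\mu\|x\|_1 .\tag{2}$$

The usual search direction comes from a proximal gradient step with parameter $\tau_k$. Shabani and Breuß transferred the Goldstein quotient and the notion of efficiency to this direction, in a monotone [11] and a semi-monotone [12] version. Under an additional inequality on the accepted step, Theorem 1 of [12] gives an efficiency constant that does not involve $\tau_k$. If such steps were always available, a very small $\tau_k$ would be as harmless as in the smooth case. This suggests our question: *what gain can a line search guarantee independently of $\tau_k$?*

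**Contribution and related work.** Let $r$ denote the norm of the gradient mapping. We prove the following.

- Efficient steps exist at all points if and only if $c$ has a Lipschitz gradient (Theorem 1).
- For the $\ell_1$-norm, a capped Goldstein search gains a multiple of $\min\{r^2,r^3/\mu\}/L$ in every block of $O(n^2)$ steps, for all $\tau_k>0$ (Theorem 2). Under quadratic growth this gives the rate $O(k^{-2})$ (Theorem 3).
- The exponent three and the rate $k^{-2}$ are optimal (Theorems 4 and 5). The block length must grow at least linearly in $n$ (Proposition 1).

The lower bounds apply even if the steps are chosen with full knowledge of $F$.

Existing rates along this direction keep $\tau_k$ away from zero, see e.g. [6, 11, 12, 13, 14]. For very small $\tau_k$ the shrinkage direction becomes the direction of steepest descent. Jamming of such methods is classical [16], and Asl and Overton [1] proved it for Armijo–Wolfe steps at a single kink. Scagliotti and Colli Franzone [10] obtain a linear rate from this direction, but they correct coordinates that change sign and so leave the search ray. We know of no earlier sharp bound, uniform in $\tau_k$, for methods that stay on the ray.

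Our rule uses three known ideas: the product test of [8], comparison with a piecewise linear model as in composite trust region methods [3], and a tolerance against zigzagging as in feasible direction methods [17].

## 2 Review of Goldstein Tests and Efficiency

Write $F_k=F(x_k)$, $e_k=F_k-F^*$ and $g_k=\nabla f(x_k)$. The iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=\operatorname{prox}_{\mu\tau_kc}(x_k-\tau_kg_k)-x_k ,$$

with $\alpha_k,\tau_k>0$. We assume $d_k\ne0$, since otherwise $x_k$ is a minimizer. Set

$$\Delta_k=g_k^Td_k+\mu\big(c(x_k+d_k)-c(x_k)\big),\quad G_k=-\frac{d_k}{\tau_k},\quad r_k=\|G_k\|,\quad W_k=-\frac{\Delta_k}{\tau_k}.$$

We drop $k$ when it is fixed, and the subscript $i$ denotes a coordinate. The optimality condition $G-g\in\mu\,\partial c(x+d)$ and convexity give

$$W\ge r^2,\qquad F(u)\ge F(x)+\Delta+G^T(u-x)\quad\text{for all }u.\tag{3}$$

For $c=\|\cdot\|_1$ the proximal map is the shrinkage operator, so

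$$G_i=\operatorname{median}\{g_i-\mu,\ x_i/\tau,\ g_i+\mu\}.\tag{4}$$

Let $0<\theta\le1$. The semi-monotone test of [12] is

$$\nu\,|1-\lambda|\ge\theta,\qquad \nu=\frac{F_{k+1}-F_k}{\alpha_k\Delta_k},\qquad\lambda=\frac{F_{k+1}-R_k}{\alpha_k\Delta_k},$$

where $R_k$ lies between $F_k$ and the largest of the last $N$ function values. The choice $R_k=F_k$ gives the monotone test of [11]. The test forces $\lambda\ge\nu>0$, and if $\lambda\le1$ it forces $\nu\ge\theta$. Hence $\lambda\ge\theta$, and

$$F_{k+1}\le F_k,\qquad F_{k+1}\le F_{\max\{k-N+1,0\}}+\theta\alpha_k\Delta_k .\tag{5}$$

Classical Armijo and Goldstein steps satisfy (5) with $N=1$.

Efficiency, as used in [11, 12], means

$$F_k-F_{k+1}\ge\gamma\,\frac{\Delta_k^2}{\|d_k\|^2}\tag{6}$$

with a fixed $\gamma>0$. By (3) this implies $F_k-F_{k+1}\ge\gamma r_k^2$. We relax this consequence by allowing a memory, as in (5), and another exponent.

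**Definition 1.** A step size rule is *efficient of order $p$ with memory $N$* if

$$F_k-F_{k+N}\ge\gamma\min\{1,\bar r_k\}^p,\qquad \bar r_k=\min_{k\le j<k+N}r_j ,$$

for all $f$, $x_0$, $(\tau_j)$ and $k$. The constant $\gamma>0$ may depend on the rule and on $n$, $L$ and $\mu$.

## 3 Capped Goldstein Strategy

Let $c=\|\cdot\|_1$. We parametrize the ray as $x-aG$, so that $a=\alpha\tau$. The predicted gain and its Goldstein quotient are

$$M(a)=a\,g^TG+\mu\big(\|x\|_1-\|x-aG\|_1\big),\qquad \rho(a)=\frac{F(x)-F(x-aG)}{M(a)} .$$

If $x_iG_i>0$, coordinate $i$ reaches zero at $\beta_i=x_i/G_i$. Otherwise we put $\beta_i=\infty$. Define

$$\varepsilon=\frac{W}{128n^2\mu},\qquad K=\{i:|g_i|\le\mu-\varepsilon\},\qquad U=\{i:x_ig_i>0\}.$$

Coordinates in $K$ should stop at zero. Coordinates in $U$ have a sign that is impossible at a minimizer, and $\beta_i<\infty$ for them by (4). With $\beta=\max_{i\in U}\beta_i$ and $\min\emptyset=\infty$, let

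$$a^K=\min_{i\in K}\beta_i,\qquad a^U=\begin{cases}\infty,&U=\emptyset,\\ \tau,&\beta\le\tau,\\ 2\beta,&\beta>\tau,\end{cases}\qquad \bar a=\begin{cases}\infty,&W\ge16n\mu^2,\\ \min\{a^K,a^U\},&\text{otherwise.}\end{cases}$$

Formula (4) shows that $\bar a\ge\tau$. It also shows that

$$|G_i|=|g_i|+\mu\quad\text{if } i\in U\text{ and }\beta_i>\tau.\tag{7}$$

Fix $0<\theta<1/4$. The *capped Goldstein search* accepts any finite step of one of two kinds:

- a **free step**, with $0<a\le\bar a$ and $\rho(a)(1-\rho(a))\ge\theta$;
- a **capped step**, with $a=\bar a$ and $\rho(a)\ge\theta$.

The cap costs $O(n)$ operations. The rule needs neither $L$ nor past iterates.

**Lemma 1.** Let $\kappa=1/(64n)$. Then $M(a)\ge\kappa aW$ for all finite $a\in(0,\bar a]$, and an acceptable step exists.

*Proof.* Write $M=\sum_iM_i$ by coordinates. Each $M_i$ is concave and piecewise linear. Its only break for $a>0$ is at $\beta_i$, where the slope drops by $2\mu|G_i|$. By (3) in one dimension, its initial slope is at least $M_i(\tau)/\tau\ge0$. Moreover $M(\tau)=\tau W$, so $M'(0+)\ge W$ and $M(a)\ge aW$ for $a\le\tau$. This settles the case $\bar a=\tau$.

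If $W\ge16n\mu^2$, then $M'\ge W-2\mu\sqrt{nW}\ge W/2$. Assume now $W<16n\mu^2$, and note that $2n\mu\varepsilon=\kappa W$. Consider a coordinate with $\beta_i<\bar a$, by symmetry with $x_i,G_i>0$. It is not in $K$, and $G_i\le g_i+\mu$.

If $U=\emptyset$, then $g_i\le0$ and thus $G_i<\varepsilon$. Hence $M'\ge(1-\kappa)W$ on $(0,\bar a)$.

It remains to treat $\beta>\tau$. After its break, $M_i$ has slope

$$G_i(g_i-\mu)\ge-\max\{\mu^2-g_i^2,0\}\ge-2\mu\varepsilon .$$

By (7), a coordinate of $U$ attaining $\beta$ has slope at least $\mu^2>4\kappa W$ on $(0,\beta)$. Since $a\le2\beta$,

$$M(a)\ge4\kappa W\min\{a,\beta\}-\kappa Wa\ge\kappa aW .$$

For existence, convexity and smoothness of $f$ give

$$0\le1-\rho(a)\le\frac{La^2r^2}{2M(a)} .\tag{8}$$

So $\rho$ is continuous with $\rho(0+)=1$. If $\bar a$ is finite and rejected, then $\rho(\bar a)<1/2$. If $\bar a=\infty$, then $\rho(a)<1/2$ for large $a$, because $F$ is bounded below. In both cases some $a$ has $\rho(a)=1/2$ and is a free step. ∎

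Every accepted step has $\rho\ge\theta$, and therefore

$$F_k-F_{k+1}\ge\theta\kappa\,a_kW_k=\theta\kappa\,\alpha_k|\Delta_k|.\tag{9}$$

Thus the new rule belongs to the class (5), with $N=1$ and constant $\theta\kappa$.

*Remark 1.* The uncapped monotone test can jam when $\tau_k\to0$, by the mechanism of [1]. In (2) take $A=I$, $b=(1,0)$, $\mu=1$ and $x_0=(3^{-1/2},z_0)$ with small $z_0>0$. Write $x_k=(y_k,z_k)$, and choose $\tau_k=|z_k|/(1+|z_k|)$ and $\alpha_k=3/2$. Then $z_{k+1}=-z_k/2$ and $y_k=y_0+O(z_0)$, so the limit is not the minimizer $0$. Yet all steps have

$$\nu=\frac{y_k^2+1/3}{y_k^2+1}+O(z_0)=\frac12+O(z_0).$$

## 4 Convergence Analysis

### 4.1 Gain of a Single Step

We first show that (6) is a property of smooth regularizers only. In particular, for non-smooth $c$ the hypotheses of Theorem 1 in [12] cannot be met at all points by any choice of step.

**Theorem 1.** Fix a convex $c:\mathbb R^n\to\mathbb R$ and $\mu,\tau,L>0$. The following are equivalent.

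1. There is $\gamma>0$ such that, for every $f$ as in (1) and every non-stationary $x$, some step satisfies (6).
2. The function $c$ has a Lipschitz continuous gradient.

*Proof.* Suppose $\nabla c$ is $L_c$-Lipschitz, and let $\bar L=L+\mu L_c$. Convexity gives $\nabla F(x)^Td\le\Delta$. Hence the step $\alpha=|\Delta|/(\bar L\|d\|^2)$ satisfies (6) with $\gamma=1/(2\bar L)$.

Conversely, fix $u$ and $v\in\partial c(u)$, and take $f(x)=-\mu v^Tx$. Then $u$ minimizes $F$. For any $x$ put $s=\|x-u\|$ and $e=F(x)-F(u)$. Since $f$ is linear, $\Delta=F(x+d)-F(x)$, and the definition of the proximal map gives

$$F(x+d)+\frac{\|d\|^2}{2\tau}\le F(u)+\frac{s^2}{2\tau}.$$

Thus $\|d\|\le s$ and $|\Delta|\ge e-s^2/(2\tau)$. No step gains more than $e$. If $e>s^2/\tau$, then (6) therefore yields $e\ge\gamma e^2/(4s^2)$. In all cases

$$0\le\mu\big(c(x)-c(u)-v^T(x-u)\big)\le\max\{1/\tau,\,4/\gamma\}\,\|x-u\|^2 .$$

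So $c$ is differentiable. For a differentiable convex function, such a uniform quadratic upper bound is equivalent to a Lipschitz gradient [7, Theorem 2.1.5]. ∎

### 4.2 Gain over a Block of Steps

From now on $c=\|\cdot\|_1$. Put

$$N_0=(n+1)(n+2),\qquad\gamma_0=\frac{\theta}{2^{13}n^3}.$$

**Theorem 2.** For arbitrary $\tau_k>0$, the capped Goldstein search satisfies

$$F_k-F_{k+N_0}\ge\frac{\gamma_0}{L}\min\Big\{\bar r^{\,2},\ \frac{\bar r^{\,3}}{\mu}\Big\},\qquad\bar r=\min_{k\le j<k+N_0}r_j .$$

In particular, it is efficient of order three with memory $N_0$.

*Proof.* By (8) and Lemma 1, a free step gains

$$\rho M\ge\frac{\theta M}{1-\rho}\ge\frac{2\theta M^2}{La^2r^2}\ge\frac{2\theta\kappa^2}{L}\,\frac{W^2}{r^2}\ge\frac{4\gamma_0}{L}\,W.\tag{10}$$

Since $W\ge r^2$, we may assume that all $N_0$ steps of the block are capped. Their caps are finite, so

$$\varepsilon_*:=\frac{\bar r^{\,2}}{128n^2\mu}\le\varepsilon_j<\frac\mu8 .$$

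By (9), step $j$ gains at least $\theta\kappa\bar r\|x_{j+1}-x_j\|$. If the total length of the steps exceeds $\varepsilon_*/L$, the block gains at least $\theta\kappa\bar r\varepsilon_*/L=\gamma_0\bar r^{\,3}/(\mu L)$, as claimed.

Otherwise, any two gradients in the block differ by at most $\varepsilon_*$. We show that this is impossible by counting the steps. Call step $j$ a *stop* if $a_j=a_j^K$. Every other step has $a_j=a_j^U<a_j^K$, and is either a *unit step* ($a_j=\tau_j$) or a *reflection* ($a_j=2\beta$).

*Stops.* A stop sets a nonzero coordinate $i\in K_j$ to zero. Throughout the block $|g_i|\le\mu$, so this coordinate remains zero by (4). There are thus at most $n$ stops. They separate at most $n+1$ runs of other steps.

*Coordinates involved in runs.* Let $j$ belong to a run. Then $U_j\ne\emptyset$. Each $i\in U_j$ has $\beta_i\le a_j<a_j^K$, so $i\notin K_j$ and $|g_{j,i}|>7\mu/8$. After changing signs of coordinates, every such $i$ satisfies $g_{l,i}\ge3\mu/4$ for all $l$ in the block. For these coordinates, (4) gives

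$$i\in U_l\iff x_{l,i}>0,\qquad x_{l+1,i}\le x_{l,i}+\mu a_l/4.\tag{11}$$

*Consecutive steps of a run.* Let $j$ and $j+1$ belong to a run, and let $i\in U_{j+1}$. Then $x_{j,i}\le0$, since step $j$ moves every coordinate of $U_j$ to zero or beyond. A unit step would shrink the negative number $x_{j,i}-\tau_jg_{j,i}$ and could not give $x_{j+1,i}>0$. Hence only the last step of a run can be a unit step. Moreover, (11) gives $x_{j+1,i}\le\mu a_j/4$. If step $j+1$ is a reflection, (7) therefore yields

$$a_{j+1}\le a_j/2.\tag{12}$$

*Length of a run.* In a reflection $j$, mark a coordinate $i\in U_j$ attaining $\beta$. By (7) it moves to $x_{j+1,i}=-\beta G_{j,i}\le-\mu a_j/2$. At any later reflection $l$ of the same run, (11) and (12) give

$$x_{l,i}\le-\frac{\mu a_j}2+\frac\mu4\,(a_{j+1}+\dots+a_{l-1})<0 .$$

So no coordinate is marked twice in a run, and a run has at most $n+1$ steps.

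The block has thus at most $n+(n+1)^2=N_0-1$ steps, a contradiction. ∎

For sufficiently small $\tau_k$, the vector $G_k$ is the subgradient of $F$ of least norm. Theorem 2 therefore also covers steepest descent for $\ell_1$-regularized problems.

### 4.3 Convergence without a Lower Safeguard

Let $X^*$ be the set of minimizers. We use the quadratic growth condition

$$F(x)-F^*\ge\tfrac{L'}2\operatorname{dist}(x,X^*)^2\quad\text{whenever }F(x)\le F_0,\tag{13}$$

with $0<L'\le L$. It holds if $f$ is $L'$-strongly convex. It also holds, with some $L'$, for every instance of (2) [2].

**Theorem 3.** Run the capped Goldstein search with $0<\tau_k\le1/L$, and let $\tau_{\min}=\inf_k\tau_k\ge0$. If the initial level set is bounded, then $e_k\to0$. Under (13), for every $E>0$ the number of indices with $E<e_k\le2E$ is at most

$$\frac{9N_0L}{\gamma_0L'\,\omega},\qquad\omega=\max\Big\{L\tau_{\min},\ \min\Big\{1,\frac{\sqrt{L'E}}\mu\Big\}\Big\}.\tag{14}$$

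Consequently, an accuracy $\delta<e_0$ is reached within

$$\frac{9N_0L}{\gamma_0L'}\Big(\Big\lceil\log_2\frac{e_0}\delta\Big\rceil+\frac{4\mu}{\sqrt{L'\delta}}\Big)$$

iterations, and $e_k=O(k^{-2})$ uniformly in $(\tau_k)$.

*Proof.* Every step gains at least $4\gamma_0|\Delta_k|$. For capped steps this follows from (9) and $\bar a\ge\tau$, and for free steps from (10). Hence $\Delta_k\to0$, and Theorem 2 gives $\liminf r_k=0$. By (3),

$$e_k\le|\Delta_k|+r_k\operatorname{dist}(x_k,X^*).$$

Since $e_k$ decreases, the first claim follows.

Under (13), the last term is at most $e_k/2+r_k^2/L'$. Therefore

$$e_k\le2|\Delta_k|+\frac{2r_k^2}{L'}\le\frac{4|\Delta_k|}{\tau_kL'}.\tag{15}$$

Consider a block of $N_0$ steps on which $e_j>E$. By (15), it gains at least $\gamma_0\tau_{\min}L'E$. If some step has $|\Delta_j|\ge E/4$, the block gains at least $\gamma_0E$. Otherwise (15) gives $\bar r^{\,2}\ge L'E/4$, and Theorem 2 applies. Altogether the block gains at least $\gamma_0L'\omega E/(8L)$.

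Fewer than $8L/(\gamma_0L'\omega)$ such blocks fit between the levels $2E$ and $E$, which proves (14). Summing over $E=\delta,2\delta,4\delta,\dots$ gives the iteration bound. ∎

## 5 Worst-Case Problems

We now construct well-conditioned problems on which long steps are never available. Several small coordinates are pushed away from zero in turn and then pulled back. At every iterate one of them reaches its kink at $\alpha=1$, and moving far beyond it increases $F$.

**Problem Setting.** Let $n=29$ and $x=(y,z_1,\dots,z_{28})$. Larger dimensions are obtained by adding terms $x_i^2/2$ to $f$ and starting these coordinates at zero. Let $\tau(y)$ be either a constant in $(0,1]$ or $By/(1+By)$ with $B>0$. For $y>0$ put

$$\ell(y)=y\tau(y),\qquad h(y)=y^2\tau(y),\qquad t(y)=\int_y^1\frac{du}{\ell(u)}.$$

In both cases $0\le y\tau'\le\tau$, $0\le\ell'\le2$ and $|\ell\ell''|\le4$. The variable $t$ serves as a clock.

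Fix a smooth $7$-periodic function $\phi$ with values in $[-1,100]$ such that

$$\phi=-1\ \text{ on }[0,3],\qquad\phi=100\ \text{ on }[13/4,\,25/4],$$

and let $\phi_i(t)=\phi(t-i/4)$. Fix also a smooth compactly supported $\chi$ with $\chi(w)=w$ on $[-1,1]$. Define

$$q(x)=\tfrac12\|x\|^2+\sigma\sum_{i=1}^{28}\ell(y)^2\,\chi\Big(\frac{z_i}{\ell(y)}\Big)\,\phi_i(t(y)),$$

where the sum is zero for $y\le0$. With $w=z_i/\ell$, the $i$th summand has the partial derivatives

$$\ell\chi'\phi_i\qquad\text{and}\qquad\ell\big[\ell'(2\chi-w\chi')\phi_i-\chi\phi_i'\big].$$

They vanish uniformly as $y\downarrow0$, and their derivatives are bounded by an absolute constant. We fix an absolute $\sigma\in(0,1]$ so small that $q$ is $\frac12$-strongly convex with $\frac32$-Lipschitz gradient. Then $f=q-\mu\sum_ix_i$ has $L=3/2$ and $L'=1/2$, and

$$F=q+P,\qquad P(x)=2\mu\sum_i\max\{-x_i,0\},\qquad F^*=0,\qquad F(x)\ge y^2/4 .$$

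We use the scaled coordinates $\zeta_i=z_i/(\sigma\tau\ell)$ and the parameters $\tau_k=\tau(y_k)$. The starting point has $\zeta_i=1$ for all $i$, and $y_0>0$ satisfies

$$\Lambda y/\mu\le\tau(y)\le1/\Lambda\tag{16}$$

at $y=y_0$. Then (16) holds for all $0<y\le y_0$. Below, $\Lambda$ exceeds a sufficiently large absolute constant, and all constants in $O(\cdot)$ are absolute. In particular $F_0=q_0\le y_0^2$.

**Effect of One Step.** Call $x$ *regular* if $0<y\le y_0$ and all $|\zeta_i|\le100$. At a regular point $|z_i|\le\ell$, so

$$\partial_yq=y\,(1+O(\tau^2)),\qquad\tau\,\partial_{z_i}q=\sigma\tau\ell\,(\phi_i+\tau\zeta_i).$$

By (16), $y\le\mu/\Lambda^2$. Hence all partial derivatives of $q$ and all $z_i/\tau$ have modulus at most $\mu$, and (4) becomes $d_i=-\min\{x_i,\tau\partial_iq\}$. It follows that

$$P(x+d)=0,\qquad0\le-\nabla q^Td\le2h,\qquad|\Delta|\ge P(x),\qquad y/2\le r\le2y.\tag{17}$$

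Take a step $\alpha\le3/2$ from a regular point, and mark the new values by $+$. We have $y^+=y\big(1-\alpha\tau(1+O(\tau^2))\big)$, so $\tau$ and $\ell$ change along the step by factors $1+O(\alpha\tau)$. Together with convexity of $q$, this gives

$$(1-2\tau)y\le y^+\le y,\qquad\big(1-O(\alpha/\Lambda)\big)h\le h^+\le h,\qquad q-q^+\le3h,\tag{18}$$

$$|t^+-t-\alpha|\le\frac\alpha{100},\qquad\big|\zeta_i^+-\zeta_i+\alpha\min\{\zeta_i,\phi_i(t)\}\big|\le\frac\alpha{100}.\tag{19}$$

**Lemma 2.** Let $D=\sigma\Lambda/8$. Suppose that $x_0,\dots,x_k$ are regular, that $\alpha_j\le3/2$ for $j<k$, and that

$$\max\{F_j,F_{j+1}\}\le q_j+Dh_j\qquad\text{for all }j\le k.\tag{20}$$

Then $\alpha_k\le3/2$, and $x_{k+1}$ is regular.

*Proof.* By (16), $\mu\tau\ell\ge\Lambda h$. Since (20) gives $P_j\le Dh_j$, we have $\zeta_{j,i}\ge-1/16$ for all $i$ and $j\le k$. By (19), the clock advances by less than $2$ per step. So whenever it traverses an interval $[u,u+3]$, the step sizes $\alpha_j$ with $t_j\in[u,u+3)$ sum to at least $0.99$.

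*A blocking coordinate exists.* Choose $i$ and $u\equiv i/4\pmod 7$ with $t_k-u\in[13/4,\,7/2]$. Let $j\le k$ be the first index with $t_j\ge u+3$. On $[u,u+3)$ we have $\phi_i=-1$, so each step starting there increases $\zeta_i$ by at least $0.99\alpha$. If $t_0\le u$, then $\zeta_{j,i}\ge-1/16+0.98>0.9$. If $t_0>u$, then $\zeta_{j,i}\ge\zeta_{0,i}=1$.

The step sizes from $j$ to $k-1$ sum to at most $0.51$, and these steps satisfy $\zeta_i^+\ge(1-\alpha)\zeta_i-\alpha/100$. Thus

$$\zeta_{k,i}\ge0.49\cdot0.9-0.01>1/4 .$$

Since $\phi_i(t_k)=100\ge\zeta_{k,i}$, the corresponding component of $d_k$ is $-z_{k,i}$. By (17) and $D>3$,

$$F(x_k+\tfrac32d_k)\ge q_k-3h_k+\mu z_{k,i}\ge q_k+(2D-3)h_k>q_k+Dh_k .$$

If $\alpha_k>3/2$, this contradicts (20) and the convexity of $F$.

*Regularity persists.* By (18), $0<y_{k+1}\le y_0$. Fix any $i$. By (19), every step up to $k$ satisfies $|\zeta_i^+|\le|\zeta_i|+1.01\alpha$. A step starting where $\phi_i=100$ satisfies

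$$|\zeta_i^+|\le|1-\alpha|\,|\zeta_i|+\alpha/100\le e^{-\alpha/3}|\zeta_i|+\alpha/100 .$$

If $t_{k+1}-t_0\le12$, then $|\zeta_{k+1,i}|\le14$. Otherwise choose $j$ with $10\le t_{k+1}-t_j\le12$. The interval $[t_j,t_{k+1}]$ contains an interval of length $3$ on which $\phi_i=100$. Hence $|\zeta_{k+1,i}|\le100e^{-0.33}+13<100$. ∎

**Optimality of the Order.** The next theorem only requires that the iterates stay in the initial level set. It covers exact line search, the class (5), and the non-monotone rules of [5, 9]. The letters $C$ and $C'$ denote sufficiently large absolute constants.

**Theorem 4.** Let $n\ge29$, $\mu>0$ and $N\ge1$. There are a function $f$ with $L=3/2$ and $L'=1/2$, a choice $\tau_k=\tau(y_k)$, and a sequence of starting points with the following property. All steps with $F_1,\dots,F_N\le F_0$ satisfy

$$F_0-F_N\le C'N^2\,\frac{\bar r_0^{\,3}}\mu,\qquad e_N\ge\frac{e_0}{16},$$

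and $\bar r_0\to0$ along the sequence of starting points. Hence no rule that stays in the initial level set is efficient of order $p<3$, whatever its memory.

*Proof.* Take $\Lambda=CN$ and $\tau(y)=By/(1+By)$ with $B=2\Lambda/\mu$. Then (16) holds for every $y_0\le\mu/(2\Lambda^2)$.

We apply Lemma 2 inductively for $k<N$. By (18), the preceding steps give $h_k\ge h_0/2$ and

$$F_0-q_k=q_0-q_k\le3Nh_0\le6Nh_k\le Dh_k .$$

This is (20). So all $N$ steps are at most $3/2$, and $y_k\ge y_0/2$ for $k\le N$. Now (17) gives $y_0/4\le\bar r_0\le2y_0$, while

$$F_0-F_N\le q_0-q_N\le3Nh_0\le3NBy_0^3\le384\,N\Lambda\,\bar r_0^{\,3}/\mu .$$

Finally, $e_N\ge y_0^2/16\ge e_0/16$. Letting $y_0\to0$ completes the proof. ∎

**Optimality of the Rate.** Under the tests (5), the blocking never ends.

**Theorem 5.** Let $n\ge29$, $\mu>0$, $0<\theta\le1$, $N\ge1$ and $\Lambda=CN/\theta$. In each case below there are $f$, with $L=3/2$ and $L'=1/2$, and $x_0$ such that every sequence obeying (5) has $\alpha_k\le3/2$ and satisfies the stated bound for all $k$.

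1. For any prescribed constant $\tau_k=\tau\le1/\Lambda$,
$$e_k\ge\tfrac14(1-2\tau)^{2k}e_0 .$$
2. For a suitable choice $\tau_k=\tau(y_k)\le1/\Lambda$,
$$e_k\ge\frac{\mu^2}{16\Lambda^2(\Lambda+4k)^2}.$$

*Proof.* In the first case take $y_0=\mu\tau/\Lambda$. In the second take $B=2\Lambda/\mu$ and $y_0=\mu/(2\Lambda^2)$. Both choices satisfy (16).

We prove $P_k\le Dh_k$ by induction, starting from $P_0=0$. Suppose it holds up to $k$. Since $F$ decreases, (20) holds, and Lemma 2 applies to all steps up to $k$. If $\alpha_k\le1$, then convexity of $P$, (17) and (18) give

$$P_{k+1}\le(1-\alpha_k)P_k\le Dh_{k+1}.$$

Let $\alpha_k>1$ and $l=\max\{k-N+1,0\}$. By (17) and (18), the two inequalities in (5) imply

$$P_{k+1}\le P_k+3h_l,\qquad P_{k+1}\le P_l+3Nh_l-\theta P_k .$$

Add $\theta$ times the first to the second. For large $C$ we have $h_l\le(1+\theta/2)h_{k+1}$ and $D\ge18N/\theta$. Hence

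$$(1+\theta)P_{k+1}\le(D+6N)(1+\theta/2)\,h_{k+1}\le(1+\theta)Dh_{k+1},$$

which completes the induction.

Thus $\alpha_k\le3/2$ and $y_{k+1}\ge(1-2\tau_k)y_k$ for all $k$. The first bound follows from $e_k\ge y_k^2/4$ and $e_0\le y_0^2$. In the second case $\tau_k\le By_k\le1/4$, so $1/y_{k+1}\le1/y_k+4B$. This gives $y_k\ge\mu/(2\Lambda(\Lambda+4k))$ and the second bound. ∎

Both regimes in (14) therefore occur. By (9), Theorem 5 applies to the capped search with $\theta\kappa$ in place of $\theta$. On the second problem its error is exactly of order $k^{-2}$.

**Length of the Memory.** The block length must depend on the dimension, even for the simplest instances of (2).

**Proposition 1.** If $N\le n/6$, then no rule that stays in the initial level set is efficient of any order with memory $N$. This holds already for (2) with $A=I$.

*Proof.* Put $s=\mu/(4n^2)$, $b_i=\mu-s$ and $x_{0,i}=i\tau s/2$, with constant $\tau\le1/n$. The minimizer is $0$, and $e_0\le n^2\tau s^2$. Each coordinate contributes a nonnegative amount to $F-F^*$, and a negative coordinate contributes at least $\mu|x_i|$.

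By (4), a step $\alpha\le2$ applies the same $1$-Lipschitz map to all coordinates, and this map fixes $0$. Under such steps, neighbouring entries of $(0,x_1,\dots,x_n)$ differ by at most $\tau s/2$, and the last entry decreases by at most $3\tau s$ per step.

As long as the last entry is at least $\tau s$, we have $r\ge s$, and some coordinate lies in $[\tau s/2,\tau s]$. For this coordinate $d_i=-x_i$. A step $\alpha>2$ would then give $F-F^*\ge\mu\tau s/2>e_0$, which is excluded.

By induction, $r_k\ge s$ for all $k\le(n-2)/6$. Hence $\bar r_0\ge s$, whereas $F_0-F_N\le e_0\to0$ as $\tau\to0$. ∎

## 6 Conclusion

Efficiency in the sense of Warth and Werner cannot be guaranteed step by step for any non-smooth regularizer. For the $\ell_1$-norm it survives over blocks of steps, with optimal order three. Up to factors depending on $n$ and $\theta$, a line search can act as if $\tau_k$ were at least $\min\{1,r_k/\mu\}/L$, and within the class (5) it can do no better in the worst case. A lower safeguard on $\tau_k$ is therefore unnecessary for convergence but necessary for a uniform linear rate.

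Two questions remain open. The shortest possible memory lies between $n/6$ and $(n+1)(n+2)$. Also, the functions in Theorems 4 and 5 are not quadratic, so an order below three may be attainable for basis pursuit denoising in fixed dimension.
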